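# Lower Bounds for Maximizing Revenue in Bipartite Online Dial-a-Ride, and When SBP Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In revenue-maximizing Online Dial-a-Ride, one server tries to earn as much as possible by a time limit $T$ from ride requests that arrive over time. Christman et al. proved that their Segmented Best Path (SBP) algorithm is $\lceil 1/k\rceil$-competitive on complete bipartite graphs with edge weights between $kT/f$ and $T/f$, if the offline revenue of the last $2T/f$ time units is disregarded. We ask how far deterministic algorithms can improve this bound.

For nonuniform revenues and $1/2\le k<1$, the optimal ratio is exactly $1+1/m$, where $m$ is the least positive integer with $k<2m/(2m+1)$, and SBP attains it. For $k<1/3$ we prove a lower bound of 3. For algorithms that must serve a request once they move toward it, the optimal ratio is exactly 3 when $1/3\le k<2/5$, and the lower bound of 3 extends to general graphs. For uniform revenues, with an additive constant independent of $f$ and the graph, the optimal ratio is $\min\{2,(1+k)/(2k)\}$ for every $k$.

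## 1 Introduction

In the Online Dial-a-Ride Problem, a server receives requests over time and carries each request it accepts from a source to a destination. In the revenue version, ROLDARP, the server has unit capacity, every request has a revenue, and only requests completed by a common time limit $T$ count. No edge takes longer than $T/f$ to traverse, and a period of this length is called a *segment*.

We study the bipartite variant ROLDARP-B of Christman et al. [4]. All sources lie on one side of the graph and all destinations on the other, as when goods go from depots to customers. Every edge takes at least $kT/f$ time, where $0<k\le1$. Thus $k$ limits how much an offline server can gain by arranging requests into a chain of short edges. Our aim is to find the best competitive ratio as a function of $k$.

### 1.1 Related work

Feuerstein and Stougie [8] studied Online Dial-a-Ride with completion-time objectives. Christman and Forcier [7] studied revenue maximization with unit edge weights. They gave the 2-competitive algorithm Greatest Revenue First (GRF), and a 1-competitive algorithm for complete bipartite graphs, which is the case $k=1$.

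SBP was introduced for weighted graphs in [3]. The closest work to ours is [4], with later versions [5, 6]. Disregarding the offline revenue of the last two segments, it shows that SBP has ratio 5 on general graphs and that no non-preemptive deterministic algorithm has ratio below 2. For ROLDARP-B it gives the upper bound $\lceil1/k\rceil$, for both uniform and nonuniform revenues. More recent work on revenue maximization [1, 10] concerns the offline problem. We know of no published improvement of $\lceil 1/k\rceil$ and no published lower bound that depends on $k$.

We use two earlier ideas. The first is to draw the server toward one request and then offer far more valuable ones. It appears in [4, 7] and is standard in online interval scheduling [9]. The second is to release the missing links of a chain after the server has passed. This is used in [4] against SBP, and Section 4.1 adapts it to arbitrary algorithms.

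### 1.2 Our results

All our algorithms and lower bounds are deterministic. We call an algorithm *committed* if it obeys the stronger form of non-preemption in [4], under which moving toward a request obliges it to serve that request. SBP is committed. Unless we say otherwise, our lower bounds also cover algorithms that reposition freely between rides.

For nonuniform revenues, with the last two offline segments disregarded, we prove the following bounds in Section 3. The function $R$ is defined in (2).

| Range of $k$ | Upper bound in [4] | New lower bound | New upper bound for SBP |
|---|---|---|---|
| $\frac{2m-2}{2m-1}\le k<\frac{2m}{2m+1}$, $m\ge2$ | 2 | $1+1/m$ | $1+1/m$ |
| $\frac12\le k<\frac23$ | 2 | 2 | 2 |
| $\frac25\le k<\frac12$ | 3 | 2 | $R(k,0)\le 5/2$ |
| $\frac13\le k<\frac25$ | 3 | 3 if committed, otherwise 2 | 3 |
| $k<\frac13$ | $\lceil1/k\rceil$ | 3 | $R(k,0)$, which tends to 3 as $k\uparrow\frac13$ |

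So SBP is optimal for every $k\ge1/2$, and the optimal ratio descends through the infinitely many values $2,\frac32,\frac43,\dots$ as $k$ approaches 1. On general graphs, we raise the lower bound for committed algorithms from 2 to 3.

We also determine how much offline time has to be disregarded when revenues are nonuniform. Two segments can be reduced to $2-k$ segments, and with any shorter period no algorithm is competitive. At this threshold the ratio $\lceil1/k\rceil$ is exactly optimal for $k\ge1/2$, and it is optimal among committed algorithms for $k\ge1/3$.

For uniform revenues, the optimal ratio is $\min\{2,(1+k)/(2k)\}$ for every $k$ (Section 4). The lower bound uses a projective plane and holds even if an additive term $o(f)$ is allowed. In this setting SBP is not optimal for any $1/3<k<1$.

We do not determine the nonuniform ratio in the cases where the two bounds in the table differ.

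## 2 Preliminaries

We scale time so that $T/f=1$. Then $T=f$ is an integer. The graph is a complete bipartite graph on $V_1\cup V_2$ with edge weights in $[k,1]$, and it is known in advance. The server starts at an origin in $V_2$. It may wait at a vertex or traverse an edge, and it finishes every traversal that it begins.

A request has a source $s\in V_1$, a destination $d\in V_2$, a release time and a revenue. An online algorithm learns of it at its release time. The request is served by a traversal from $s$ to $d$, its *ride*, which begins no earlier than the release time. Each ride serves one request. The traversal into $s$ that precedes the ride is the *approach*. A committed algorithm moves only by selecting a released request, going directly to its source, and serving it. It may wait between these steps.

For $0\le\lambda\le2$, put
$$H=T-2+\lambda,$$
and let $\mathrm{OPT}_\lambda$ be an optimal offline schedule with time limit $H$. An online algorithm ON, which has time limit $T$, is *$(\rho,\lambda)$-competitive* if
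$$rev(\mathrm{OPT}_\lambda)\le\rho\cdot rev(\mathrm{ON})+c \tag{1}$$
on all instances, where $c$ does not depend on $f$, the graph or the requests. The *optimal ratio* is the infimum of the achievable values of $\rho$. Taking $\lambda=0$ gives the benchmark of [4], and $\lambda=2$ gives the unrestricted optimum. A lower bound remains valid when $k$ decreases or $\lambda$ increases.

SBP works in the *windows* $[T-2i,\,T-2i+2]$ for $1\le i\le\lfloor f/2\rfloor$. We call this interval window $i$, so windows are numbered from the end. At the start of a window, SBP selects a most valuable sequence of released, unserved requests that fits in one segment. It goes to the first source during the first segment and serves the sequence during the second. GRF does the same with a single most valuable request.

**Tracks.** A *track* with weights $(w_1,\dots,w_{2j-1})$ is a path $s_1d_1s_2d_2\cdots s_jd_j$ with these edge weights, where $s_i\in V_1$ and $d_i\in V_2$. Any three consecutive weights must sum to at least 1. A request from $s_i$ to $d_i$ is *of type $i$*.

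Our graphs for nonuniform revenues consist of the origin and finitely many disjoint tracks. All other edges have weight 1. Every edge is therefore a shortest path between its ends.

The *anchor* at time $\tau$ is the vertex at which the online server is located, or the vertex it is heading to if it is inside an edge. It is determined by the requests released before $\tau$. A *stay* on a track is a maximal time interval spent at its vertices or on edges between them. Since a track can be entered only by an edge of weight 1, we have the following.

**Observation 1.** *Suppose a track does not contain the anchor at time $\tau$. Then every stay on it that includes a time at or after $\tau$ is entered by an edge begun at time $\tau$ or later. In particular, the stay starts at time $\tau+1$ or later.*

We will often run ON on one sequence, observe a traversal begun at time $t$, and add requests released after $t$. The additions do not change what ON does up to and including time $t$.

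The bounds in [4] are also written in a second form, where the unrestricted optimum is the benchmark and its revenue in the last two segments is the additive term. Our upper bounds for $\lambda=0$ imply bounds of that form. Our nonuniform lower bounds carry over too. Add two one-edge tracks of weight 1. At time $T-1$, on one that does not contain the anchor, release a request worth more than all others together. ON cannot serve it. The unrestricted optimum must serve it, so it completes all its other requests by $T-2$ and earns exactly $rev(\mathrm{OPT}_0)$ from them.

### 2.1 A limit on the benchmark

Fix a finite set $\Lambda\subseteq[k,1]$ that contains $k$ and 1 and whose consecutive elements differ by at most $k/2$. The *traps* are one-edge tracks, one for each weight in $\Lambda$.

**Lemma 2.** *Let the graph contain the traps, and let $f\ge4$ and $b\in[k,1]$. Let $s\in V_1$ be a vertex outside the traps whose edges all have weight at least $b$. An algorithm that is $(\rho,\lambda)$-competitive for some $\rho$ never begins an edge of weight 1 toward $s$ at a time $t$ with*
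$$T-3-b<t<H-k.$$

*Proof.* Suppose it does. Let $\ell$ be the largest element of $\Lambda$ that is less than $H-t$. Add a request of revenue $M$ on the trap of weight $\ell$, released at time $H-\ell>t$. The offline server can serve it.

The online server reaches $s$ at time $t+1$. A walk from $s$ to the new source has at least two edges. If its last edge is the trap edge, an earlier edge enters the trap and has weight 1. Otherwise its last edge has weight 1 and its first has weight at least $b$. So the request cannot be completed before
$$t+2+\min\{b,\ell\}+\ell .$$
If $\ell=1$, this is $t+3+b>T$. If $\ell<1$, then $\ell\ge H-t-k/2$, so it is at least $H+2+k/2>T$. For large $M$, this contradicts (1). ∎

**Theorem 3.** *With nonuniform revenues and $\lambda>k$, no deterministic algorithm is $(\rho,\lambda)$-competitive for any $\rho$.*

*Proof.* Take $f\ge4$, the traps, and two more one-edge tracks of weight 1. At time $H-1$, release a request of revenue greater than $c$ on one of these two that does not contain the anchor. By (1), ON serves it. By Observation 1, its approach begins at a time $t\in[H-1,T-2]$. Then $T-4<t<H-k$, contrary to Lemma 2 with $b=1$. ∎

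## 3 Nonuniform revenues

In view of Theorem 3, we assume $0\le\lambda\le k$ throughout this section. Put
$$\delta=\frac1k-\Big\lfloor\frac1k\Big\rfloor,\qquad \gamma=\frac{k-\lambda}{2k}\in\Big[0,\frac12\Big].$$
If $\delta>0$, let $m_0$ be the least positive integer with $m_0\delta>\gamma$. Define
$$R(k,\lambda)=\begin{cases}1/k&\text{if }\delta=0,\\ \lfloor1/k\rfloor+1/m_0&\text{if }\delta>0.\end{cases}\tag{2}$$
Then $R(k,\lambda)\le R(k,k)=\lceil1/k\rceil$. We first prove the lower bounds and then show that SBP has ratio at most $R(k,\lambda)$.

### 3.1 Lower bound for $k\ge1/2$

**Theorem 4.** *Let $k\ge1/2$, and let $m$ be a positive integer with $(2m+1)k<2m+\lambda$. No deterministic algorithm is $(\rho,\lambda)$-competitive with $\rho<1+1/m$.*

*Proof.* Fix any $f\ge2m+4$. The graph has $m+2$ one-edge tracks of weight 1. For each number $U=(2m+1)k+ik/2$ with $i\in\{0,1,\dots\}$ and $U<2m+1$, it also has a track $C_U$ with $2m+1$ edges of weight $U/(2m+1)$ each.

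At time $\tau=H-2m-1$, release one request of revenue $B$ on each of $m+1$ one-edge tracks that do not contain the anchor. The offline server can be waiting at one of the sources, and it then serves all these requests by time $H$. If $\rho<1+1/m$ and $B$ is large, (1) forces ON to serve all of them too.

This takes $m+1$ approaches and $m+1$ rides, each of weight 1. By Observation 1, none begins before $\tau$. So the first approach begins at a time $t\in[\tau,\,T-2m-2]$, and $u=H-t$ satisfies
$$(2m+1)k<2m+\lambda\le u\le2m+1.$$
Choose $U$ with $U<u\le U+k/2$. At time $H-U>t$, release one request of each type on $C_U$, with revenue $M$ each. The offline server can serve these $m+1$ requests by time $H$.

The online server is not back in $V_2$ before time $t+2$, when at most $u$ time units remain. Serving all the new requests would take $m+1$ approaches and $m+1$ rides, of total length at least
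$$(2m+2)\frac{U}{2m+1}\ge U+k>u.$$
Hence $rev(\mathrm{ON})\le mM+(m+1)B$, whereas $rev(\mathrm{OPT}_\lambda)\ge(m+1)M$. For large $M$, this contradicts (1). ∎

The case $k=1/2$, $m=1$ gives a lower bound of 2 for every $k\le1/2$.

### 3.2 A lower bound of 3

**Theorem 5.** *Let $\rho<3$.*

*(a) If $5k<2+\lambda$, no committed deterministic algorithm is $(\rho,\lambda)$-competitive.*

*(b) If $k<1/3$, no deterministic algorithm is $(\rho,\lambda)$-competitive.*

*Proof idea.* A first group of requests forces ON to move toward a source whose edges all have weight 1, at a moment when the offline server still has time for three rides. A second, much more valuable group is then released on tracks that just fit in the remaining offline time. ON can serve only one request of this group.

Part (b) needs more care, because ON may abandon the first source and move to any destination vertex of the new tracks. We use two copies of an unevenly weighted track and release the last request on the copy that ON has not chosen. The full proof is in Section 5.1.

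**Corollary 6.** *Consider ROLDARP on complete graphs with metric weights at most $T/f$. No committed deterministic algorithm has ratio below 3 against the optimal offline schedule with time limit $T-2T/f$.*

*Proof.* Take the graph in the proof of Theorem 5(a), with $k=1/3$ and $\lambda=0$. Join every two vertices by an edge whose weight is the smaller of 1 and their distance. This gives a metric, and the weights between $V_1$ and $V_2$ do not change. On requests from $V_1$ to $V_2$, a committed algorithm makes only moves between the two sides. It is therefore a committed algorithm on the bipartite graph. The offline schedules in the proof remain feasible. ∎

### 3.3 Upper bound on SBP

Write $R=R(k,\lambda)$. Since any two rides are separated by an empty move, $j$ rides span at least $(2j-1)k$ time units. The next lemma turns this into a bound on the number of late rides.

**Lemma 7.** *If $m\ge0$ and $j$ are integers with $(2j-1)k<2m+\lambda$, then $j\le Rm$.*

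*Proof.* The hypothesis says that $j<m/k-\gamma+1$. Hence
$$j\le\lceil m/k-\gamma\rceil=\lfloor1/k\rfloor m+e,\qquad\text{where } e=\lceil m\delta-\gamma\rceil .$$
If $e\le0$, we are done. Otherwise $\delta>0$, and we must show that $m\ge em_0$. For $m_0=1$ this follows from $\delta<1$. For $m_0\ge2$ we have $(m_0-1)\delta\le\gamma\le1/2$, so
$$m>\frac{e-1+\gamma}{\delta}\ge(m_0-1)\Big(1+\frac{e-1}{\gamma}\Big)\ge(m_0-1)(2e-1).$$
Therefore $m\ge(m_0-1)(2e-1)+1=em_0+(e-1)(m_0-2)\ge em_0$. ∎

Call a set of requests *assignable* if its members can be given distinct windows so that each is released by the start of its window. The following is the usual exchange argument for unit jobs with a common deadline. A related comparison of SBP with one-request schedules appears in [4].

**Lemma 8.** *SBP and GRF each earn at least the revenue of every assignable set.*

*Proof.* In each window, both algorithms earn at least the revenue of any one request that is released and unserved at its start. Go through the windows in chronological order. We maintain a set $A$ of unserved requests validly assigned to the remaining windows, starting with the given set.

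Let $S$ be the set that the algorithm serves in the current window, and let $r$ be the member of $A$ assigned to this window, if there is one.

- If $S\cap A=\emptyset$, delete $r$ from $A$. Its revenue is at most $rev(S)$.
- Otherwise delete $S\cap A$ from $A$. If $r$ remains, move it to a later window vacated by a deleted request.

In each step $rev(A)$ falls by at most $rev(S)$, and $A$ is empty at the end. ∎

**Theorem 9.** *For $0<k\le1$ and $0\le\lambda\le k$, every instance of ROLDARP-B satisfies $rev(\mathrm{OPT}_\lambda)\le R(k,\lambda)\cdot rev(\mathrm{SBP})$. The same holds for GRF.*

*Proof.* List the requests of $\mathrm{OPT}_\lambda$ from last to first as $o_1,o_2,\dots$. We claim that if $i\ge1$ and $j>(i-1)R$, then window $i$ exists and $o_j$ is released by its start.

If not, the rides of $o_j,\dots,o_1$ all begin after time $T-2i$ and end by time $H$. Then $(2j-1)k<2(i-1)+\lambda$, and Lemma 7 gives $j\le(i-1)R$. This contradiction proves the claim.

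Choose $\theta$ uniformly from $(0,R]$. For each $i\ge1$, assign to window $i$ the request with index $\lceil\theta+(i-1)R\rceil$, if there is such a request. Since $R\ge1$, these indices are distinct and each request is chosen with probability $1/R$. By the claim, the chosen set is assignable. Its expected revenue is $rev(\mathrm{OPT}_\lambda)/R$, so Lemma 8 completes the proof. ∎

**Corollary 10.** *Let $0\le\lambda\le k$. For $k\ge1/2$, the optimal deterministic ratio with nonuniform revenues is $R(k,\lambda)$. For $k\ge1/3$ with $5k<2+\lambda$, the optimal ratio among committed deterministic algorithms is 3. SBP attains the optimal ratio in both cases.*

*Proof.* For $1/2<k<1$, the inequality $m\delta>\gamma$ is equivalent to $(2m+1)k<2m+\lambda$. So Theorem 4 with $m=m_0$ matches Theorem 9. For $k=1/2$, use $m=1$. For $k=1$ we have $R=1$, and a single valuable request rules out any smaller ratio.

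For $1/3<k<1/2$, the inequality $\delta>\gamma$ is equivalent to $5k<2+\lambda$, and it gives $R=3$. Also $R(1/3,\lambda)=3$. So Theorem 5(a) matches Theorem 9. ∎

## 4 Uniform revenues

Now every request has revenue 1. Put
$$a=\max\Big\{k,\frac13\Big\},\qquad \rho_k=\frac{1+a}{2a}=\min\Big\{2,\frac{1+k}{2k}\Big\}.$$
We show that the optimal ratio is $\rho_k$ for every $\lambda\in[0,2]$.

### 4.1 Lower bound

The additive constant now absorbs any bounded number of segments, so the adversary has to keep its advantage over a long period. Whenever ON has served two requests in succession, we release requests that link the first to the second by short edges. A projective plane has room for all these links without creating any that ON can use.

**Theorem 11.** *For every $k\in(0,1]$ and $f\ge2$, there is a ROLDARP-B graph with $O(f^4)$ vertices on which, for every deterministic algorithm ON, some sequence of unit-revenue requests satisfies*
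$$rev(\mathrm{OPT}_0)\ge\rho_k\cdot rev(\mathrm{ON})-8\qquad\text{and}\qquad rev(\mathrm{OPT}_0)\ge\lfloor f/2\rfloor-1.$$
*Consequently, any ratio below $\rho_k$ requires an additive term $\Omega(f)$.*

*Proof.* Take a projective plane of prime order $q$ with $2f^2\le q\le4f^2$. Every line has $q+1$ points, any two lines meet in exactly one point, and any two points lie on exactly one line [2]. Let $V_1$ be the set of points, and let $V_2$ consist of the lines and the origin. An edge has weight $a$ if it joins a point to a line through it, and weight 1 otherwise. Since $3a\ge1$, every edge is a shortest path.

Each request will go from a point to a line through that point. No two requests will share a source or a destination. We say that a request $r$ *leads to* a different request $r'$ if the source of $r'$ lies on the destination of $r$.

*The requests.* Let $x_1,x_2,\dots,x_n$ be the requests served by ON, in order, and let $c_i$ be the completion time of $x_i$. At time 0, release $f$ requests, none of which leads to another. At time $c_{i+1}$, for each $i\ge1$, release a set $Y_i$ of $f$ requests. The only new relations will be that $x_i$ leads to every member of $Y_i$ and that every member of $Y_i$ leads to $x_{i+1}$.

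We show by induction that this is possible. Consider the moment just before $Y_i$ is released. If $x_i$ is an initial request, it leads to nothing. If $x_i\in Y_j$, then $j<i$ and $x_i$ leads only to $x_{j+1}$. In either case $x_i$ does not lead to $x_{i+1}$, so
$$c_{i+1}\ge c_i+1+a. \tag{3}$$
Also $c_1\ge1+a$. Hence $i+1<f$, and there are fewer than $f^2$ requests even after $Y_i$ is added.

Let $L$ be the destination of $x_i$ and $P$ the source of $x_{i+1}$. We have just seen that $P\notin L$. We choose the members of $Y_i$ one at a time from the $q+1$ candidates $(Q,\overline{QP})$ with $Q\in L$. A candidate is rejected if

- $Q$ lies on an existing destination other than $L$, or
- the line $\overline{QP}$ contains an existing source other than $P$.

Each existing destination and each existing source causes at most one rejection. So fewer than $2f^2$ candidates are rejected, and one survives. Its destination is new by the first rule, and its source is new by the second. It creates exactly the required relations. The initial requests are chosen by the same procedure, starting from an arbitrary line $L$ and point $P\notin L$.

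*The offline schedule.* Serving an initial request every two time units gives the second inequality of the theorem. The first is trivial for $n\le2$, so let $n\ge3$. Since $n<f$, each $Y_i$ contains a request $y_i$ that ON does not serve. The offline server follows the sequence
$$x_1,y_1,x_2,y_2,\dots,x_{n-1},y_{n-1}$$
of distinct requests, in which each request leads to the next. It begins the first ride at time
$$t_0=T-(n-2)(1+a)\ge c_2>1$$
and begins another ride every $2a$ time units. Because $4a\ge1+a$, the ride of $x_i$ begins at time
$$t_0+4a(i-1)\ge T-(n-i-1)(1+a)\ge c_{i+1},$$
where the last step uses (3) and $c_n\le T$. So both $x_i$ and $y_i$ are released in time.

The number of rides completed by time $T-2$ is at least
$$\min\Big\{2(n-1),\Big\lfloor\frac{T-2-t_0}{2a}\Big\rfloor\Big\}\ge\rho_k(n-2)-\frac1a-1\ge\rho_kn-8 .$$

Finally, suppose that $rev(\mathrm{OPT}_0)\le\rho n+c$ with $\rho<\rho_k$. The two inequalities give $c\ge(1-\rho/\rho_k)\,rev(\mathrm{OPT}_0)-8=\Omega(f)$. ∎

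### 4.2 Upper bounds

The matching upper bounds hold even against the unrestricted optimum $\mathrm{OPT}_2$.

**Theorem 12.** *Let revenues be uniform and let $0<k\le1$.*

*(a) There is a committed deterministic algorithm, Shortest Ride First (SRF), with*
$$rev(\mathrm{OPT}_2)\le\frac{1+k}{2k}\,rev(\mathrm{SRF})+\frac5{2k}.$$

*(b) For every integer $h\ge2$, there is a deterministic algorithm $\mathrm{ON}_h$ with*
$$rev(\mathrm{OPT}_2)\le\Big(2+\frac1{h-1}\Big)rev(\mathrm{ON}_h)+\frac{4h}k+1.$$

*Hence the optimal deterministic ratio is $\rho_k$.*

*Proof idea.* A ride of length $\ell$ costs the online server at most $1+\ell$ and the offline server at least $k+\ell$. The quotient is largest at $\ell=k$, and serving shortest rides first loses no more than this factor. Part (b) uses the greedy rule of SBP with longer phases. Like SBP, that algorithm searches exhaustively. The full proof is in Section 5.2.

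SBP does not attain $\rho_k$ for $1/3<k<1$. Two rides and the move between them do not fit in a segment, so SBP serves at most $f/2$ requests. If many requests are released at time 0 on one edge of weight $k$, the offline server serves $f/(2k)-O(1)$ of them. Thus the ratio of SBP is at least $1/k>\rho_k$.

## 5 Appendix

### 5.1 Proof of the lower bound of 3

Both parts of Theorem 5 have $k<1/2$, since $\lambda\le k$. Fix $f\ge6$ and $\eta$ with $0<\eta<k$ and $\eta\le(1-2k)/10$. Put $b=k+2\eta$, and let $A$ be a track with weights
$$(1,\ b,\ 1-k+\eta,\ k,\ k).$$
All edges at its vertex $s_1$ have weight 1, and all edges at $s_2$ have weight at least $b$.

If ON serves $x$ and later $y$, we call the period between the two rides the *transfer*.

**Lemma 13.** *Let the graph contain the traps and four copies of $A$, and let ON be $(\rho,\lambda)$-competitive with $\rho<3$. There is a sequence of six requests on which ON begins an edge toward the vertex $s_1$ of a copy of $A$ at a time $t$ with*
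$$2+\lambda\le H-t\le2+2k+3\eta. \tag{4}$$

*Proof.* Put
$$\tau_1=H-2-2k-3\eta,\qquad\tau_2=H-1-k-\eta,\qquad\tau_3=H-k.$$
At $\tau_1$, release requests of type 1 on three copies of $A$. At $\tau_2$, release requests of type 2 on two of those three. At $\tau_3$, release a request of type 3 on one of those two. Each time, choose copies that do not contain the current anchor. All six requests have revenue $B$.

The offline server can earn $3B$ on the last copy. For large $B$, ON must therefore serve at least two requests. Let $x$ and $y$ be the first two.

Condition (4) says that $t\in[\tau_1,T-4]$. Suppose there is no such $t$. By Lemma 2 with its parameter equal to 1, ON then begins no edge toward any $s_1$ during $[\tau_1,\tau_3)$. Since $\tau_2>T-3-b$, Lemma 2 also shows that ON begins no edge of weight 1 toward any $s_2$ during $[\tau_2,\tau_3)$. Using these two facts and Observation 1, we show that $y$ is completed after $H+2\ge T$, which is a contradiction.

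1. *$x$ has type 1.* Its approach begins no earlier than $\tau_1$, and hence no earlier than $\tau_3$. So $y$ is completed no earlier than $\tau_3+2+2k>H+2$.

2. *$x$ has type 3.* Its ride begins no earlier than $\tau_3+1$ and ends no earlier than $H+1$. The source of $y$ is at distance 1, so $y$ is completed after $H+2$.

3. *$x$ has type 2.*

   (a) *Its approach has weight 1.* The approach begins no earlier than $\tau_2$, and hence no earlier than $\tau_3$. The ride of $x$ begins at $\tau_3+1$ or later, so $y$ is completed no earlier than
   $$\tau_3+1+(1-k+\eta)+2k=H+2+\eta .$$

   (b) *The transfer takes less than 1.* Then $y$ is the type 3 request on the same copy, and both rides belong to one stay. This stay starts at $\tau_3+1$ or later, so the bound in (a) applies.

   (c) *Neither holds.* The approach is a track edge of weight at least $b$, begun at $\tau_2+1$ or later. So $y$ is completed no earlier than
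   $$\tau_2+1+b+(1-k+\eta)+1+k=H+2+2\eta .$$
   ∎

In both parts below, the graph contains the traps, four copies of $A$, and the further tracks described. We take the sequence and the time $t$ from Lemma 13 and put $u=H-t$. The online server is not back in $V_2$ before $t+2$, when at most $u$ time units remain.

We then add requests of revenue $M$, released after $t$, so that the offline server can serve three of them and ON at most one. This gives $rev(\mathrm{OPT}_\lambda)\ge3M$ and $rev(\mathrm{ON})\le M+6B$, contradicting (1) for large $M$.

*Proof of Theorem 5(a).* By increasing $k$ if necessary, we may assume $k\ge1/3$. For each $U=5k+i\eta$ with $i\in\{0,1,\dots\}$ and $U<2+2k+3\eta$, include a track of total length $U$ with weights $(\alpha,k,\beta,k,\alpha)$, where
$$\beta=\min\{1,U-4k\},\qquad\alpha=\frac{U-2k-\beta}{2}.$$
Here $k\le\beta\le1$ and $k\le\alpha\le\frac12+\frac32\eta$.

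Since $u\ge2+\lambda>5k$, we can choose $U$ with $U<u\le U+\eta$. At time $H-U$, release one request of each type on this track. The offline server can serve all three.

Because ON is committed, its next vertex in $V_2$ is on a copy of $A$, at distance 1 from each new source. To serve the middle request and one other, it needs time at least
$$1+\alpha+k+\beta=U+1-\alpha-k\ge U+\tfrac12(1-2k)-\tfrac32\eta>u .$$
To serve the two outer requests, it needs time at least
$$2+2\alpha=U+2-2k-\beta\ge U+1-2k>u .$$
So it serves at most one new request. ∎

*Proof of Theorem 5(b).* We may assume $\lambda=0$, so $T=H+2$. Take $\eta\le(1-3k)/10$. For each $U=2+i\eta$ with $i\in\{-1,0,1,\dots\}$ and $U<2+2k+3\eta$, include two copies of a track of total length $U$ with weights $(\alpha,k,\beta,k,\zeta)$, where
$$\alpha=1-k-2\eta,\qquad\beta=\min\{1,\,U+2\eta-1-2k\},\qquad\zeta=U-\alpha-\beta-2k .$$
These definitions give
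$$\beta\ge1-2k+\eta,\qquad k\le\zeta\le k+5\eta\le\min\{\alpha,\beta\},\qquad1+k+\beta+\zeta=U+2\eta. \tag{5}$$
In particular, all weights lie in $[k,1]$, and any three consecutive weights sum to at least 1.

Choose $U$ with $U<u\le U+\eta$. At time $H-U$, release requests of types 1 and 2 on both copies. At time $H-\zeta$, release a request of type 3 on a copy that does not contain the anchor. The offline server can serve the three requests on that copy.

Suppose ON serves at least two new requests, and let $x$ and $y$ be the first two. At most $u$ time units can pass from the start of the approach of $x$ to the completion of $y$.

1. *$x$ has type 1.* Its approach and ride take at least $2\alpha$. If $y$ is the type 2 request on the same copy, the total time is at least
   $$2\alpha+k+\beta=U+\alpha-k-\zeta\ge U+1-3k-7\eta>u .$$
   Otherwise the transfer takes at least 1, and the total time is at least
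   $$2\alpha+1+k=3-k-4\eta>2+2k+3\eta\ge u .$$

2. *$x$ has type 3.* By Observation 1, its ride ends no earlier than $H+1$. The source of $y$ is at distance 1, so $y$ is completed after $T$.

3. *$x$ has type 2.* The approach and the transfer each take at least $k$. If either takes at least 1, then by (5) the total time is at least $1+k+\beta+\zeta>u$.

   Otherwise $y$ is the type 3 request on the same copy, and the server remains on this copy from the start of the approach of $x$ until $y$ is completed. By Observation 1, that approach begins at $H-\zeta+1$ or later. So $y$ is completed no earlier than
   $$H-\zeta+1+k+\beta+k+\zeta\ge H+2+\eta>T .$$

Each case gives a contradiction, so ON serves at most one new request. ∎

### 5.2 Proofs of the upper bounds for uniform revenues

*Proof of Theorem 12(a).* Whenever SRF is free at a time at most $T-2$ and some released request is unserved, it selects such a request with the shortest ride. It goes to the source, waits until one time unit has passed since the selection, and serves the request. A request with ride length $\ell$ thus occupies SRF for exactly $1+\ell$ time units. We call this number its *size*. With $\rho=(1+k)/(2k)$, we have $1+\ell\le\rho(k+\ell)$ for all $\ell\ge k$.

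Fix $\theta\ge1+k$, and call a request *small* if its size is at most $\theta$. Let $W(\theta)$ and $W^*(\theta)$ be the total sizes of the small requests served by SRF and by $\mathrm{OPT}_2$. Let $\tau$ be the supremum of the times in $[0,T-2]$ at which SRF is idle or selects a request that is not small. If there are no such times, let $\tau=0$.

SRF has completed by time $\tau$ every small request released before $\tau$. Let $S$ be the total size of these requests. Between $\tau+2$ and $T-2$, SRF is continuously occupied with other small requests. Hence
$$W(\theta)\ge S+T-\tau-4 .$$
The requests of $\mathrm{OPT}_2$ released at or after $\tau$ have their rides in $[\tau,T]$, with at least $k$ time units between rides. Their lengths satisfy $\sum(k+\ell)\le T-\tau+k$. Since $\rho\ge1$, it follows that
$$W^*(\theta)\le S+\rho(T-\tau+k)\le\rho W(\theta)+5\rho .$$

A request of size $p$ contributes $\int_p^\infty p\,\theta^{-2}\,d\theta=1$ to $\int_{1+k}^\infty W(\theta)\,\theta^{-2}\,d\theta$. So this integral equals $rev(\mathrm{SRF})$, and the same identity holds for $W^*$ and $\mathrm{OPT}_2$. Integrating the last inequality gives
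$$rev(\mathrm{OPT}_2)\le\rho\cdot rev(\mathrm{SRF})+\frac{5\rho}{1+k}=\rho\cdot rev(\mathrm{SRF})+\frac5{2k}.$$
∎

*Proof of Theorem 12(b).* Divide time into $J=\lfloor T/(4h)\rfloor$ phases of length $4h$, followed by a remainder. At the start of each phase, $\mathrm{ON}_h$ finds a largest set of released, unserved requests that it can complete within the phase from its current vertex. It serves them and waits at the last destination. Let $g_i$ be the number it serves in phase $i$.

Let $Z_i$ be the set of requests whose rides $\mathrm{OPT}_2$ begins in phase $i$ and which $\mathrm{ON}_h$ never serves. We claim that
$$g_{i+1}\ge(1-1/h)\,|Z_i|\qquad\text{for } i<J .$$

All requests in $Z_i$ are available at the start of phase $i+1$. Measure times from the start of the relevant phase. Split phase $i$ into $h$ blocks $[4j,4j+4)$, and discard the requests of a block in which the fewest rides of $Z_i$ begin.

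In phase $i+1$, the server could follow the offline route through the earlier retained requests one time unit later than $\mathrm{OPT}_2$, and through the later retained requests one time unit earlier. The first ride begins at time 1 or later, so its source can be reached. If block $[4j,4j+4)$ was discarded, the earlier rides end by time $4j+2$ and the later ones begin at time $4j+3$ or after. This leaves time for the move between them. All rides end by time $4h$, which proves the claim.

Phase $J$ and the remainder together have length less than $8h$, so $\mathrm{OPT}_2$ begins at most $4h/k+1$ rides in them. The same bound covers all its rides if $J=0$. Every other request of $\mathrm{OPT}_2$ is either served by $\mathrm{ON}_h$ or belongs to some $Z_i$ with $i<J$. Therefore
$$rev(\mathrm{OPT}_2)\le rev(\mathrm{ON}_h)+\frac h{h-1}\,rev(\mathrm{ON}_h)+\frac{4h}k+1 .$$
∎
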